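# A Change-of-Measure Route to Asymptotic Bayes Optimality of Relative Belief Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Chen, Zhu and Evans (2026) proved that relative belief multiple testing rules with a normal prior are asymptotically Bayes optimal under sparsity. We give one short proof of their univariate, empirical Bayes and multivariate theorems, with the same hypotheses and conclusions. The proof writes the type I error probability as an expectation under the alternative. A threshold is then optimal as soon as one normalized statistic converges in mean, at any rate and with any dependence on the data. This removes the sharp tail estimates, the exponential concentration of the estimated threshold, and the appeal to the characterization of optimal thresholds. The oracle risk follows from the same argument. So do the multivariate empirical Bayes result conjectured by Liang et al., under their polynomial sparsity condition, and an extension to general scale priors.

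## 1. Introduction

### 1.1. Background

When many hypotheses are tested and few of them are false, a procedure can be judged by its expected number of wrong decisions. Bogdan et al. (2011) compared this number with that of the Bayes oracle in a two-groups model. They called a procedure asymptotically Bayes optimal under sparsity (ABOS) if the ratio tends to one. For rules based on heavy-tailed shrinkage priors, the oracle risk was first attained up to a constant factor (Datta & Ghosh, 2013; Ghosh et al., 2016) and then exactly (Ghosh & Chakrabarti, 2017; Qin & Ghosh, 2025).

Liang et al. (2026) showed that a normal prior suffices if decisions are based on the relative belief ratio (Evans, 2015). Their main result has three parts: a univariate theorem with deterministic tuning (their Theorem 5.7), an empirical Bayes version (Theorem 5.8), and a multivariate version (Theorem 6.11).

Most of the work in their proofs goes into showing that a false rejection has probability $o(p)$, where $p$ is the proportion of signals. For an estimated threshold, they also show that the estimate misbehaves with probability $o(p)$. We avoid both rare-event calculations. A change of measure to the alternative supplies the factor $p$ exactly, and it remains only to show that an expectation tends to zero.

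This has three consequences:

1. The three theorems and the oracle risk follow from one elementary lemma, whose proof is the same in every dimension. No earlier ABOS result is used.
2. The empirical Bayes theorem needs only the mean and variance of a binomial count.
3. The same proof covers the multivariate empirical Bayes rule proposed by Liang et al. A short addition covers uniform, Laplace, Cauchy and other scale priors.

### 1.2. Problem Setting

Fix a dimension $k\ge1$ and a known positive definite matrix $\Sigma$. The pairs $(\mu_i,X_i)$, $i=1,\dots,n$, are independent, with

$$
\mu_i\sim(1-p)\delta_{\{0\}}+pN_k(0,g\Sigma),\qquad X_i\mid\mu_i\sim N_k(\mu_i,\Sigma). \tag{1}
$$

We test $H_{0i}:\mu_i=0$ against $H_{1i}:\mu_i\ne0$ for every $i$. The univariate problem has $k=1$, $\Sigma=1$ and $g=\sigma^2$.

Write $S_i=X_i^\top\Sigma^{-1}X_i$, and let $F_k$ be the $\chi^2_k$ distribution function. Thus $F_1(x)=2\Phi(\sqrt x)-1$.

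## 2. Two-Groups Model and a Criterion for ABOS

All rules studied below treat the observations symmetrically, so their type I and type II error probabilities $t_1,t_2$ do not depend on $i$. Under additive 0-1 loss, the Bayes risk is

$$
R=n\{(1-p)t_1+pt_2\}.
$$

The parameters $p$ and $g$ vary with $n$ as follows.

**Assumption 2.1.** As $n\to\infty$, we have $p\to0$, $g\to\infty$ and $2\log(1/p)/g\to C\in(0,\infty)$.

For $k\ge2$ this is Assumption 6.3 of Liang et al., with $C=C_0$. For $k=1$ it is equivalent to their Assumption 2.3, because $\log\{g(1-p)^2/p^2\}=2\log(1/p)+o(g)$.

Fix $i$, and let $\mathbb P_0,\mathbb P_1$ be the laws of the *whole sample* given $H_{0i},H_{1i}$. Under $\mathbb P_1$, the statistic $Q=S_i/(1+g)$ is exactly $\chi^2_k$. Let $h_0,h_1$ be the densities of $N_k(0,\Sigma)$ and $N_k(0,(1+g)\Sigma)$. The posterior odds of $H_{0i}$ in model (1) are

$$
\Lambda=\frac{(1-p)h_0(X_i)}{p\,h_1(X_i)}=e^{g(C_n-Q)/2},\qquad
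C_n=\frac{2\log\frac{1-p}{p}+k\log(1+g)}{g}\to C. \tag{2}
$$

The other observations are independent of $(\mu_i,X_i)$, so $d\mathbb P_0/d\mathbb P_1=h_0(X_i)/h_1(X_i)$. Hence any rejection event $A$, even one depending on all the data, satisfies

$$
(1-p)t_1=p\,\mathbb E_1[\Lambda\mathbf 1_A],\qquad t_2=\mathbb P_1(A^c). \tag{3}
$$

The $i$th test therefore contributes $p\,\mathbb E_1[\Lambda\mathbf 1_A+\mathbf 1_{A^c}]$ to the risk. This is smallest for $A=\{\Lambda<1\}$.

**Definition 2.2.** The Bayes oracle rejects $H_{0i}$ when $\Lambda<1$, that is, when $S_i>c_0:=(1+g)C_n$. Denote its risk by $R_{Opt}$. A rule is ABOS if $R/R_{Opt}\to1$.

Put $a_n=p^{-1}\{\log(1/p)\}^{k/2}$. Assumption 2.1 gives

$$
e^{c_0/2}=e^{C_n/2}\,\frac{1-p}{p}\,(1+g)^{k/2}\sim e^{C/2}(2/C)^{k/2}a_n. \tag{4}
$$

Our criterion asks that a threshold satisfy the same relation in mean, with any positive constant. It is proved in Appendix B.1.

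**Lemma 2.3.** *Suppose Assumption 2.1 holds. Let a rule reject $H_{0i}$ when $S_i>c$, where $c$ may depend on the whole sample. If $a_ne^{-c/2}$ converges in mean under $\mathbb P_1$ to a constant in $(0,\infty)$, then*

$$
t_1=o(p),\qquad t_2=F_k(C)(1+o(1)),\qquad R=npF_k(C)(1+o(1)), \tag{5}
$$

*and the rule is ABOS.*

## 3. Review of Existing ABOS Proofs

For $k=1$, Bogdan et al. (2011, Theorem 3.2) characterized all deterministic ABOS thresholds. The deterministic univariate case of Lemma 2.3 is contained in their work.

Random thresholds are commonly compared with deterministic ones through a concentration bound, as in Neuvial and Roquain (2012). Ghosh and Chakrabarti (2026) avoid this comparison for the Gavrilov–Benjamini–Sarkar procedure, using an inequality tailored to its critical constants.

The proofs of Liang et al. (2026) are the only earlier proofs we know for the relative belief rules. Their ingredients compare with ours as follows.

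| Step | Liang et al. (2026) | This paper |
|---|---|---|
| Oracle risk | Quoted from Bogdan et al. and from Qin and Ghosh | Lemma 2.3 with $c=c_0$ |
| Deterministic tuning | Threshold expansions, with a Mills bound for $k=1$ and an incomplete gamma bound for $k\ge2$ | Lemma 2.3 and the limit (7) below |
| Random thresholds | Their Theorem F.2, which rests on Theorem 3.2 of Bogdan et al. | No separate step |
| Estimated sparsity | A Chernoff bound with shrinking relative error and failure probability $o(p)$ | Mean and variance |

The tools we use are classical. Equation (3) is the likelihood ratio identity familiar from sequential analysis (Siegmund, 1985). Separating a narrow band around the Bayes boundary is standard for plug-in classifiers (Audibert & Tsybakov, 2007). Our computations of the type II limit and of the mean exceedance count follow Bogdan et al. and Liang et al. What we add is the observation that (3) makes convergence in mean sufficient.

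## 4. Preliminaries on the Relative Belief Rule

The relative belief ratio at zero is the posterior density at zero divided by the prior density there. A value below one is evidence against $H_{0i}$, and the rule then rejects. See Evans (2015), and Evans and Tomal (2018) for its use in multiple testing.

By Bayes' formula the ratio equals $h_0(X_i)/m(X_i)$, where $m$ is the prior predictive density. For the prior $N_k(0,s^2\Sigma)$, the predictive law is $N_k(0,(1+s^2)\Sigma)$. Thus

$$
\mathrm{RB}_i=(1+s^2)^{k/2}\exp\Big\{-\frac{s^2S_i}{2(1+s^2)}\Big\},
$$

and the rule rejects when

$$
S_i>\rho(s):=k(1+s^{-2})\log(1+s^2). \tag{6}
$$

This is the rule of Liang et al. Their parameter $\tau$ is $s$ when $k=1$ and $s^2$ when $k\ge2$.

Since $\rho(s)-2k\log s=k\log(1+s^{-2})+ks^{-2}\log(1+s^2)$, we have

$$
s^ke^{-\rho(s)/2}\to1\qquad\text{as }s\to\infty. \tag{7}
$$

## 5. ABOS in the Univariate Normal Means Problem

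In this section $k=1$. The theorems are proved in Appendix B, together with those of Section 6.

**Theorem 5.1** (Liang et al., 2026, Theorem 5.7). *Suppose Assumption 2.1 holds and*

$$
\lim_{n\to\infty}\frac{\tau_n}{p^{-1}\sqrt{\log(1/p)}}\in(0,\infty).
$$

*Then the relative belief rule with prior $N(0,\tau_n^2)$ is ABOS, and*

$$
t_1=o(p),\qquad t_2=(2\Phi(\sqrt C)-1)(1+o(1)),\qquad R=np(2\Phi(\sqrt C)-1)(1+o(1)).
$$

*Remark 5.2.* For this theorem alone, even Lemma 2.3 can be skipped. The standard normal density satisfies $\varphi(r+y)\le e^{-r^2/2}\varphi(y)$ for $r,y\ge0$. Integrating over $y$, with $r^2=\rho(\tau_n)\ge2\log\tau_n$, gives

$$
t_1\le e^{-r^2/2}\le1/\tau_n=o(p).
$$

Also $r^2\sim2\log(1/p)\sim Cg$, so $t_2=F_1(r^2/(1+g))\to F_1(C)$. This gives the risk formula, and ABOS follows from $R\ge R_{Opt}\ge npF_1(C_n)$.

When $p$ is unknown, Liang et al. use the exceedance count of van der Pas et al. (2014). For constants $d_1\ge1$ and $d_2\ge2$, set

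$$
N=\sum_{j=1}^n\mathbf 1\{S_j>d_2\log n\},\qquad
\widehat\tau_n=\min\Big\{n\sqrt{\log n},\ \frac{d_1n\sqrt{\log n}}{N}\Big\}. \tag{8}
$$

**Theorem 5.3** (Liang et al., 2026, Theorem 5.8). *Suppose Assumption 2.1 holds and $p\propto n^{-\beta}$ for some unknown $\beta\in(0,1)$. Then rule (6) with $s=\widehat\tau_n$ satisfies (5) and is ABOS.*

## 6. ABOS in the Multivariate Normal Means Problem

Now let $k\ge2$.

**Theorem 6.1** (Liang et al., 2026, Theorem 6.11). *Suppose Assumption 2.1 holds and*

$$
\lim_{n\to\infty}\frac{\tau_n}{p^{-2/k}\log(1/p)}\in(0,\infty).
$$

*Then the relative belief rule with prior $N_k(0,\tau_n\Sigma)$ satisfies (5) and is ABOS.*

In their Section 7, Liang et al. conjecture that

$$
\widehat\tau_{\rm multi}=\min\{n^{2/k}\log n,\ (n/N)^{2/k}\log n\},
$$

with $N$ as in (8) and $d_2=2$, has the required order and gives an ABOS rule. Both claims hold under the sparsity condition of their univariate theorem.

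**Theorem 6.2.** *Suppose Assumption 2.1 holds and $p\propto n^{-\beta}$ for some unknown $\beta\in(0,1)$. Then $\widehat\tau_{\rm multi}/\{p^{-2/k}\log(1/p)\}$ converges in probability to a constant in $(0,\infty)$. Rule (6) with $s^2=\widehat\tau_{\rm multi}$ satisfies (5) and is ABOS.*

## 7. Conclusion and Discussion

The four theorems have a common explanation. The height of the prior at zero is of order $s^{-k}$. The tuning conditions match it to $1/a_n$, which is of order $pg^{-k/2}$, the height of the signal component in (1). A mismatch by a constant factor moves the threshold by a bounded amount. Such a shift is negligible under the alternative, where $S_i$ has scale $g\to\infty$.

This also explains why Liang et al. found the same tuning order for normal and uniform priors. Appendix C shows that the tails of the prior play no role, which gives a sufficient condition for their question about compatible priors.

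Lemma 2.3 gives no rate for $R/R_{Opt}\to1$, and its condition is not necessary. For rates or characterizations, the finer methods of Bogdan et al. (2011) and Neuvial and Roquain (2012) remain appropriate.

## A. Notations

Limits are taken as $n\to\infty$ unless stated otherwise. For positive sequences, $x_n\sim y_n$ means $x_n/y_n\to1$, and $x_n\propto y_n$ means that the ratio is constant. A statistic $V$ converges *in mean* to $v$ if $\mathbb E_1|V-v|\to0$. Division of a positive number by $N=0$ gives $+\infty$.

## B. Proofs for ABOS under a Normal Prior

### B.1. Proof of Lemma 2.3

*Proof.* By (4) and the hypothesis, $B=e^{(c_0-c)/2}$ converges in mean to some $b\in(0,\infty)$. The rule rejects when $Q>T$, where

$$
T=\frac{c}{1+g}=C_n-\frac{2\log B}{1+g}\to C\quad\text{in }\mathbb P_1\text{-probability}.
$$

Since $Q$ is $\chi^2_k$ under $\mathbb P_1$, Slutsky's theorem gives $t_2=\mathbb P_1(Q\le T)\to F_k(C)$.

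On the rejection event, (2) gives

$$
\Lambda\le e^{g(C_n-T)/2}=B^{g/(1+g)}\le1+B\le 1+b+|B-b|.
$$

Fix $\delta>0$. In (3), use this bound where $Q\le C+\delta$, and use (2) directly where $Q>C+\delta$. Then

$$
\frac{(1-p)t_1}{p}\le(1+b)\,\mathbb P_1(T<Q\le C+\delta)+\mathbb E_1|B-b|+e^{g(C_n-C-\delta)/2}.
$$

The last two terms tend to zero. Since $T\to C$ in probability, the first tends to $(1+b)\{F_k(C+\delta)-F_k(C)\}$. Letting $\delta\downarrow0$ gives $t_1=o(p)$, and (5) follows.

The oracle is the case $B=1$, so it also satisfies (5). As $F_k(C)>0$, we conclude that $R/R_{Opt}\to1$. $\square$

### B.2. Proof of Theorems 5.1 and 6.1

*Proof.* In both theorems the tuning condition says that $a_ns^{-k}$ tends to a constant in $(0,\infty)$. In particular $s\to\infty$. By (7), $a_ne^{-\rho(s)/2}$ has the same limit, and Lemma 2.3 applies. $\square$

### B.3. Proof of Theorems 5.3 and 6.2

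*Proof.* Both rules use the scale $\widehat s$ given by

$$
\widehat s^{\,k}=\frac{d_1n(\log n)^{k/2}}{\max(N,d_1)}, \tag{9}
$$

with $d_1=1$ and $d_2=2$ in Theorem 6.2. Let $M$ be the count $N$ with its $i$th term omitted. Then $0\le\max(N,d_1)-M\le d_1$. Under $\mathbb P_1$, the count $M$ is binomial with $n-1$ trials and success probability

$$
q=(1-p)\,\mathbb P(\chi^2_k>d_2\log n)+p\,\mathbb P\Big(\chi^2_k>\frac{d_2\log n}{1+g}\Big).
$$

Choose $\gamma\in(\beta,1)$. Since $\mathbb E e^{\gamma\chi^2_k/2}<\infty$ and $d_2\ge2$, Markov's inequality shows that the first term is $O(n^{-\gamma})=o(p)$. Since $g\sim(2\beta/C)\log n$, it follows that

$$
q/p\to\theta:=1-F_k\big(d_2C/(2\beta)\big)>0.
$$

Thus $M/(np)$ has mean tending to $\theta$ and variance at most $q/(np^2)=O(1/(np))\to0$. It therefore converges in mean to $\theta$, and

$$
a_n\widehat s^{\,-k}=\Big(\frac{\log(1/p)}{\log n}\Big)^{k/2}\,\frac{\max(N,d_1)}{d_1np}\to\frac{\beta^{k/2}\theta}{d_1}\quad\text{in mean}. \tag{10}
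$$

By (9), $\widehat s^{\,2}\ge\log n$ for every sample. So (7) gives $\widehat s^{\,k}e^{-\rho(\widehat s)/2}\to1$ uniformly over samples. Hence $a_ne^{-\rho(\widehat s)/2}$ converges in mean to the limit in (10), and Lemma 2.3 applies.

The law of $X_i$ was not used in deriving (10), so (10) also holds under the unconditional model (1). This proves the claim about the order of $\widehat\tau_{\rm multi}=\widehat s^{\,2}$. $\square$

## C. ABOS of Relative Belief Procedures under Other Scale Priors

Lemma 2.3 allows $c$ to depend on $X_i$ itself, so there is no need to solve $\mathrm{RB}_i=1$ for a threshold. Instead we approximate the predictive density by the height of the prior. This is the approximation of Jeffreys (1961) for Bayes factors; see also Datta et al. (2026).

**Theorem C.1.** *Suppose Assumption 2.1 holds. Let $\psi$ be a bounded probability density on $\mathbb R^k$ that is continuous and positive at zero, and give $\Sigma^{-1/2}\mu_i$ the prior density $s^{-k}\psi(\cdot/s)$. Assume either that*

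1. *$s$ is deterministic and $\lim s^k/a_n\in(0,\infty)$, or that*
2. *$s=\widehat s$ as in (9), and $p\propto n^{-\beta}$ with $0<\beta<1$.*

*Then the rule that rejects when $\mathrm{RB}_i<1$ satisfies (5) and is ABOS.*

*Proof.* Let $\varphi_k$ be the $N_k(0,I)$ density, and put

$$
Y=\Sigma^{-1/2}X_i,\qquad D(x,t)=\int\psi(x+tz)\varphi_k(z)\,dz.
$$

The function $D$ is bounded. By bounded convergence, $D(x,t)\to\psi(0)$ as $(x,t)\to(0,0)$. The predictive density at $Y$ is $s^{-k}D(Y/s,1/s)>0$. Hence $\mathrm{RB}_i<1$ exactly when $S_i>c$, where $c$ is defined by

$$
a_ne^{-c/2}=(2\pi)^{k/2}\,a_ns^{-k}\,D(Y/s,1/s). \tag{11}
$$

In both cases $a_ns^{-k}$ converges in mean to a positive constant, by hypothesis or by (10). Under $\mathbb P_1$ it follows that $1/s\to0$ in probability and

$$
|Y|/s=O_P(\sqrt g\,a_n^{-1/k})=O_P(p^{1/k}).
$$

The last factor in (11) is therefore bounded and converges in probability to $\psi(0)$. So (11) converges in mean to a positive constant, and Lemma 2.3 applies. $\square$

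Taking $k=1$ and $\psi=\frac12\mathbf 1_{[-1,1]}$ recovers Theorems B.3 and B.4 of Liang et al. (2026) on the uniform prior.
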